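\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathbb{R}^d}
\newcommand{\De}{\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nat}{\mathcal{S}_3^0}

\title{Measure-valued splines from one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Conforti and
Georgiou on the existence and structure of measure-valued splines. It rests on
an exact formula for the excess cost of a plan. The same integration by parts
gives their theorem on Monge solutions, under an assumption on the data alone.
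\end{abstract}

\maketitle

\section{Introduction}

Suppose that a cloud of particles is observed at times $0=t_0<\dots<t_N=1$, and
that all we record are its distributions
\[
\rho_0,\rho_1,\dots,\rho_N .
\]
One way to fill in the missing times is to look for the motion of least
mean-square acceleration that agrees with the observations. For a single
particle the answer is the natural cubic spline, by a theorem of Holladay
\cite{Hol}. For general distributions the problem was posed independently by
Chen, Conforti and Georgiou \cite{CCG} and by Benamou, Gallou\"et and Vialard
\cite{BGV}. The main theorem of \cite{CCG} says that optimal motions exist, and
that they are exactly those obtained by drawing natural splines through a
solution of a multimarginal transport problem.

We know of two earlier proofs. The one in \cite{CCG} takes Holladay's theorem as
given. It obtains sufficiency from a chain of inequalities, and necessity from
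two arguments by contradiction, each with a competitor built from a Markov
kernel. The one in \cite[Lemma 2, Corollary 4]{BGV} is brief, but its lemma is
stated for compactly supported data, and both the Euclidean theory and the
existence of minimizers are taken as known.

Here we compute the amount by which a plan fails to be optimal. It is a sum of
two nonnegative terms, one for each condition in the theorem; see
\eqref{eq:excess}. Both implications are read off from this formula, with no
kernel and no argument by contradiction. Nothing about splines is assumed, not
even that interpolants exist: all we need comes from one integration by parts.
Beyond basic real analysis, the only result quoted is Prokhorov's theorem, that
a tight sequence of probability measures on $\R^n$ has a weakly convergent
subsequence.

For this theorem the gain is one of economy, and the ingredients are not new.
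Comparing a path with the spline through its knots is the idea of
\cite{CCG,BGV}. The orthogonality in Lemma \ref{lem:pyth} and the dimension count
that goes with it are classical spline theory; see \cite{Hol,dB,dBL}. The
compactness argument is the usual one \cite[Theorem 4.1]{Vil}.

For Monge solutions our route is different from the earlier one. In
\cite[Theorem 3.3]{CCG}, optimal paths are shown to be functions of their initial
position and velocity, by applying the theory of twisted costs on each time
interval. This needs the unknown optimizer to have absolutely continuous
marginals in phase space, and the authors ask whether regularity of the $\rho_i$
would suffice. We show that it does, without duality or any theorem on optimal
maps. We have not found this statement elsewhere. The related results
\cite[Proposition 8]{BGV} and \cite[Theorem 1.1]{BMQ} concern two marginals
prescribed in phase space, and by \cite{BGV,Chewi} the initial position alone need
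not determine the path.

\subsubsection*{Organization of the paper}
Section \ref{sec:form} sets up the problem, Section \ref{sec:struc} states the
results, and Section \ref{sec:proofs} proves them. The whole proof of the main
theorem is in Section \ref{sec:mainproof}.

\subsubsection*{Notation}
The times $\cT=(t_i)_{i=0,\dots,N}$ are fixed, with $N\ge1$. We write
$\cP_2(\RD)$ for the probability measures with finite second moment, and
$T_\#\mu$ for the image of $\mu$ under $T$. The space $\Omega=C^0([0,1];\RD)$
carries its Borel $\sigma$-algebra, which is also the one generated by the
evaluations $X\mapsto X_t$. We put $X_\cT=(X_{t_0},\dots,X_{t_N})$. The set
$H^2\subset\Omega$ consists of the $C^1$ paths with $\dot X$ absolutely
continuous and $\ddot X\in L^2$. The energy of such a path is\footnote{Extended by
$+\infty$ outside $H^2$, the energy is the supremum of the continuous functions
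$X\mapsto\int_0^1(2\langle X,\ddot\phi\rangle-|\phi|^2)\,\De t$ over
$\phi\in C_c^\infty((0,1);\RD)$. Hence $\cE$ and $H^2$ are Borel.}
\[
\cE(X)=\int_0^1|\ddot X_t|^2\,\De t .
\]

\section{Problem formulation}\label{sec:form}

\subsection{Splines through points}
A \emph{natural spline} is a $C^2$ path $S$ that is a polynomial of degree at most
three on each $[t_i,t_{i+1}]$ and has $\ddot S_0=\ddot S_1=0$. Natural splines
form a finite-dimensional, hence closed, subspace $\nat$ of $\Omega$.

\begin{lemma}\label{lem:pyth}
For every $x\in(\RD)^{N+1}$ there is exactly one $S(x)\in\nat$ with
$S(x)_\cT=x$, and it depends linearly on $x$. The quadratic form
$\cC(x):=\cE(S(x))$ satisfies
\begin{equation}\label{eq:pyth}
\cE(X)=\cC(X_\cT)+\cE\big(X-S(X_\cT)\big)\qquad\text{for all }X\in H^2,
\end{equation}
and the last term vanishes if and only if $X\in\nat$.
\end{lemma}

\subsection{Splines through measures}
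Let $\rho_0,\dots,\rho_N\in\cP_2(\RD)$. A probability measure $P$ on $\Omega$ is
an \emph{admissible plan} if $P(H^2)=1$ and $(X_{t_i})_\#P=\rho_i$ for all $i$.
Following \cite{CCG}, a measure-valued spline is the flow of marginals of a
solution of
\begin{equation}\label{MSP}
\inf\Big\{\int_\Omega\cE\,\De P\ :\ P\text{ admissible}\Big\}.
\end{equation}

\section{The structure of optimal plans}\label{sec:struc}

\subsection{The decomposition theorem}
Let $\Pi$ be the set of probability measures on $(\RD)^{N+1}$ with marginals
$\rho_0,\dots,\rho_N$, and consider the multimarginal problem
\begin{equation}\label{MOT}
m:=\inf_{\pi\in\Pi}\int\cC\,\De\pi .
\end{equation}
The main theorem is the following.

\begin{theorem}[{\cite[Theorem 3.1]{CCG}}]\label{thm:main}
For any $\rho_0,\dots,\rho_N\in\cP_2(\RD)$, problem \eqref{MSP} has a solution.
For a probability measure $\hat P$ on $\Omega$, these two conditions are
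equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\hat P$ solves \eqref{MSP};
\item $\hat P(\nat)=1$ and $(X_\cT)_\#\hat P$ solves \eqref{MOT}.
\end{enumerate}
\end{theorem}

\subsection{Passing to phase space}
For $x,v\in(\RD)^{N+1}$, let $h(x,v)\in H^2$ be the Hermite interpolant, that is,
the path which is cubic on each $[t_i,t_{i+1}]$ and has position $x_i$ and
velocity $v_i$ at time $t_i$. The multimarginal problem in phase space
is\footnote{With $\tau_i=t_{i+1}-t_i$, the cost equals
$\sum_i\tau_i^{-1}\big(12\,|\frac{x_{i+1}-x_i}{\tau_i}-\frac{v_i+v_{i+1}}2|^2
+|v_{i+1}-v_i|^2\big)$; see \cite[eq.~(4)]{BMQ}. The expression printed for this
energy in \cite[Lemma 3.1]{CCG} omits the division of $x_{i+1}-x_i$ by $\tau_i$.
We read Theorems 3.2 and 3.3 of \cite{CCG} with that factor restored. The
explicit formula is not used below.}
\begin{equation}\label{PH}
\inf_\gamma\int\cE(h(x,v))\,\De\gamma(x,v),
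\end{equation}
over probability measures $\gamma$ under which each $x_i$ has law $\rho_i$. The
next statement contains \cite[Theorem 3.2]{CCG}, where plans are written as laws
of the pair $(X,\dot X)$.

\begin{cor}\label{cor:phase}
A measure $\hat\gamma$ solves \eqref{PH} if and only if $h_\#\hat\gamma$ solves
\eqref{MSP}. An admissible plan $\hat P$ solves \eqref{MSP} if and only if
$\hat P(\nat)=1$ and $(X_\cT,\dot X_\cT)_\#\hat P$ solves \eqref{PH}.
\end{cor}

\subsection{Monge solutions}
The last result says that an optimal path is fixed by the way it starts.

\begin{theorem}\label{thm:monge}
Assume in addition that $\rho_0,\dots,\rho_{N-2}$ are absolutely continuous. For
every solution $\hat P$ of \eqref{MSP} there is a Borel map
$\Psi:\RD\times\RD\to\nat$ with $X=\Psi(X_0,\dot X_0)$, $\hat P$-almost surely.
Consequently, every solution of \eqref{PH} is concentrated on the graph of a Borel
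function of $(x_0,v_0)$.
\end{theorem}

The hypothesis of \cite[Theorem 3.3]{CCG} is that, under the optimizer,
$(x_i,v_i)$ has a density for every $i\le N-1$. It implies ours.

Some hypothesis is needed. Take $d=1$, $N=2$, $t_1=\frac12$, and let
$\rho_0,\rho_1,\rho_2$ be the laws of $0,Z,6Z$, with $Z$ standard Gaussian. Here
$\cC$ is a positive multiple of $|x_0-2x_1+x_2|^2$, so the coupling $(0,Z,6Z)$ is
optimal by the Cauchy--Schwarz inequality. Its splines
$Z\,(8t^3-16(t-\frac12)_+^3)$ all start from the origin at rest.

\section{Proofs}\label{sec:proofs}

\subsection{The decomposition theorem}\label{sec:mainproof}

\begin{proof}[Proof of Lemma \ref{lem:pyth}]
Let $S\in\nat$ have third derivative $s_i$ on $(t_i,t_{i+1})$, and let $Y\in H^2$.
Since $\ddot S$ is Lipschitz and vanishes at $0$ and $1$,
\begin{equation}\label{eq:ibp}
\int_0^1\langle\ddot S_t,\ddot Y_t\rangle\,\De t
=-\int_0^1\langle\dddot S_t,\dot Y_t\rangle\,\De t
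=-\sum_{i=0}^{N-1}\langle s_i,Y_{t_{i+1}}-Y_{t_i}\rangle .
\end{equation}
This is zero whenever $Y_\cT=0$. In particular, if $S_\cT=0$ then $\cE(S)=0$, so
$S$ is affine and therefore zero. Thus the linear map $S\mapsto S_\cT$ is
injective on $\nat$. It is then bijective, because $\nat$ is freely parametrized by
the $N+1$ vectors $S_0,\dot S_0,\ddot S_{t_1},\dots,\ddot S_{t_{N-1}}$.

Now write $X=S+Y$ with $S=S(X_\cT)$, so that $Y_\cT=0$. The cross term in
$\cE(S+Y)$ vanishes, which gives \eqref{eq:pyth}. As above, $\cE(Y)=0$ exactly when
$Y=0$, that is, when $X\in\nat$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The value $m$ is finite, since $\cC$ is quadratic and the $\rho_i$ have second
moments. A minimizing sequence $(\pi_n)$ for \eqref{MOT} has fixed marginals, so it
is tight, and a subsequence converges weakly to some $\pi^*\in\Pi$. Along it,
$\int\min(\cC,k)\,\De\pi^*=\lim_n\int\min(\cC,k)\,\De\pi_n\le m$ for every $k$.
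Letting $k\to\infty$ shows that $\pi^*$ solves \eqref{MOT}.

Each of (i) and (ii) implies admissibility. For an admissible $P$ we have
$\pi:=(X_\cT)_\#P\in\Pi$, and integrating \eqref{eq:pyth} gives
\begin{equation}\label{eq:excess}
\int\cE\,\De P-m
=\int\cE\big(X-S(X_\cT)\big)\,\De P+\Big(\int\cC\,\De\pi-m\Big).
\end{equation}
Both terms on the right are nonnegative. The first vanishes exactly when
$P(\nat)=1$, and the second exactly when $\pi$ solves \eqref{MOT}. Both vanish for
the admissible plan $S_\#\pi^*$. Hence \eqref{MSP} has minimum $m$, attained
precisely by the plans that satisfy (ii).
\end{proof}

\subsection{Phase space and Monge solutions}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
A measure $\gamma$ meets the constraints of \eqref{PH} exactly when $h_\#\gamma$
is admissible, and the two have the same cost. A natural spline is its own Hermite
interpolant, so $P(\nat)=1$ implies $P=h_\#\gamma$ with
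$\gamma=(X_\cT,\dot X_\cT)_\#P$. By Theorem \ref{thm:main}, solutions of
\eqref{MSP} exist and are all of this form. So the two problems have the same
value, and both claims follow.
\end{proof}

For Theorem \ref{thm:monge} we show that the jump of the third derivative at a
knot depends only on the position there, and then integrate forward in time. The
jump plays the part of the gradient of a Kantorovich potential in \cite{GS}, or of
the pressure gradient in Brenier's generalized flows \cite{Bre}. The lemma below
combines two familiar ideas: optimality forces monotonicity, and a monotone
relation is single-valued almost everywhere (see \cite{AA}). We prove both in the
form needed.

Let $s_0,\dots,s_{N-1}$ be the third derivatives of $S(x)$, put $s_{-1}=s_N=0$, and
let $J_i(x)=s_i-s_{i-1}$ for $0\le i\le N$.

\begin{lemma}\label{lem:jump}
Let $\Sigma$ be the support of a solution $\hat\pi$ of \eqref{MOT}. For each $i$
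there is a Lebesgue-null Borel set $B_i\subset\RD$ such that $J_i(x)=J_i(y)$
whenever $x,y\in\Sigma$ and $x_i=y_i\notin B_i$.
\end{lemma}

\begin{proof}
Interpolation acts in the same way on each coordinate of $\RD$. Hence there is a
real symmetric matrix $(r_{jk})$ with
\[
\sum_{j,k}r_{jk}\langle x_k,y_j\rangle
=\int_0^1\langle\ddot S_t(x),\ddot S_t(y)\rangle\,\De t
=\sum_j\langle J_j(x),y_j\rangle ,
\]
the second equality being \eqref{eq:ibp}. So $F(x):=r_{ii}x_i-J_i(x)$ equals
$-\sum_{k\ne i}r_{ik}x_k$, and
\[
\cC(x)=r_{ii}|x_i|^2-2\langle x_i,F(x)\rangle+q(x),
\]
where neither $F$ nor $q$ depends on $x_i$. Exchanging the $i$-th entries of $x$
and $y$ therefore changes $\cC(x)+\cC(y)$ by $2\delta(x,y)$, where
\[
\delta(x,y):=\langle x_i-y_i,\,F(x)-F(y)\rangle .
\]
Draw $x$ and $y$ independently from $\hat\pi$, and make this exchange when
$\delta(x,y)<0$. Every unordered pair $\{x_j,y_j\}$ is preserved, so the average of
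the laws of the two resulting vectors lies in $\Pi$. Its cost is
$m+\int\min(\delta,0)\,\De(\hat\pi\otimes\hat\pi)$. Thus $\delta\ge0$ almost
surely and, by continuity, on all of $\Sigma\times\Sigma$.

For a coordinate vector $e$, let $B^e$ be the set of $u\in\RD$ for which some
$x,y\in\Sigma$ have $x_i=y_i=u$ and $\langle F(x),e\rangle<\langle F(y),e\rangle$.
It is Borel, being a continuous image of a $\sigma$-compact set. For each
$u\in B^e$ choose such a pair, and let $I_u$ be the open interval between these two
numbers. If $u$ and $u+\lambda e$ lie in $B^e$ and $\lambda>0$, then $\delta\ge0$
gives $\sup I_u\le\inf I_{u+\lambda e}$. A family of disjoint nonempty open
intervals is countable, so $B^e$ meets each line parallel to $e$ in a countable
set. By Fubini's theorem $B^e$ is null. Take $B_i=\bigcup_eB^e$. If $x,y\in\Sigma$
and $x_i=y_i\notin B_i$, then $F(x)=F(y)$, and so $J_i(x)=J_i(y)$.
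\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monge}]
By Theorem \ref{thm:main}, $\hat P=S_\#\hat\pi$ for a solution $\hat\pi$ of
\eqref{MOT}. By the hypothesis and inner regularity, there is a $\sigma$-compact set
$G\subset\Sigma$ with $\hat\pi(G)=1$ on which $x_i\notin B_i$ for all $i\le N-2$.
We claim that the linear map $L(x)=(S_0(x),\dot S_0(x))$ is injective on $G$.

Let $x,y\in G$ with $L(x)=L(y)$. The spline $D=S(x-y)$ has
$D_0=\dot D_0=\ddot D_0=0$. Denote its third derivatives by $s_i$, with
$s_{-1}=0$. Suppose that $0\le i\le N-2$ and $s_j=0$ for all $j<i$. Then $D$
vanishes on $[0,t_i]$, so $x_i=y_i$, and Lemma \ref{lem:jump} gives
$s_i=J_i(x)-J_i(y)=0$. By induction, $s_j=0$ for all $j\le N-2$. Finally,
$0=\ddot D_1=(1-t_{N-1})s_{N-1}$. Hence $D=0$ and $x=y$, as claimed.

The inverse of $L|_G$ is Borel, because $L(G\cap K)$ is $\sigma$-compact for every
closed $K$. So we may take $\Psi=S\circ(L|_G)^{-1}$ on $L(G)$ and $\Psi=0$
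elsewhere.

If $\hat\gamma$ solves \eqref{PH}, Corollary \ref{cor:phase} lets us apply this to
$\hat P=h_\#\hat\gamma$. Then $h(x,v)=\Psi(x_0,v_0)$, $\hat\gamma$-almost surely.
Evaluating this path and its derivative at $t_i$ expresses $(x_i,v_i)$ as a Borel
function of $(x_0,v_0)$.
\end{proof}

\end{document}
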